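# Invariant Policy Learning with State Dynamics Takes $\exp(\tilde\Theta(\sqrt H))$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that acts only on invariant covariates is protected against environmental shifts. In contextual bandits, such a policy can be matched with a sample size logarithmic in the number of candidate covariate sets, even under hidden confounding. We determine what becomes of this guarantee when decisions have long-term consequences. In our model, a small invariant state is one of many candidate representations, and a fresh hidden confounder acts at every step on the transition and on spurious covariates with memory. We prove that matching the best invariant policy to constant accuracy over horizon $H$ takes $\exp(\tilde\Theta(\sqrt H))$ episodes. The lower bound holds even if the learner can experiment in two environments across which every wrong candidate is non-invariant by a constant margin. The upper bound needs no faithfulness or heterogeneity assumption, and it allows the environment to change adversarially between episodes. Invariance therefore does not make reinforcement learning polynomial, but it does remove the need for exhaustive exploration.

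## 1 Introduction

A treatment rule learned in some hospitals may fail in others if it relies on a covariate whose link to the outcome runs through a hidden confounder. For contextual bandits, Saengkyongam et al. (2021) show that the best policy based on an invariant set of covariates is worst-case optimal under suitable assumptions, and they find it by off-policy invariance tests. They leave open whether this approach extends to reinforcement learning with state dynamics.

The population-level theory extends easily (Proposition 1). The difficulty is statistical. In a bandit, one randomized data set tests all candidates at once. With state dynamics, a candidate can only be tested at states that the agent reaches, and reaching them may require knowing the correct candidate. Two methods avoid this circularity. One tries every candidate in a class $\Phi$ separately, at a cost proportional to $|\Phi|$. The other reweights uniformly random action sequences, at a cost proportional to $|\mathcal A|^H$. We ask whether invariance permits anything better, ideally a cost polynomial in $H$ and $\log|\Phi|$.

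We make three contributions. First, we formulate a sequential causal model in which the invariance and the Markov property of the state both follow from the graph. Second, we give an algorithm that matches the best invariant policy with $\exp(\tilde O(\sqrt H))\log|\Phi|$ episodes. Third, we show that the exponent $\sqrt H$ is optimal up to logarithmic factors. In the hard instances, any one wrong candidate is refuted by a constant number of episodes, but these episodes say almost nothing about the other candidates.

Sections 1.1 and 1.2 review earlier work and fix the protocol. Section 2 introduces the causal model, and Section 3 states the main results. Section 4 presents the algorithm, and Section 5 explains the hard instances. All proofs are in the appendices.

### 1.1 Related Work

Invariance has been used for worst-case guarantees in one-step decisions (Saengkyongam et al., 2021, 2024) and in prediction (for example, Kühne et al., 2026). Gu et al. (2025) show that finding invariant predictors is NP-hard. Our obstacle is statistical and persists with unlimited computation. Zhang et al. (2020) and Sonar et al. (2021) use invariance to learn representations and policies in reinforcement learning, but do not determine the cost of exploration.

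Without confounding, our model is essentially the exogenous block MDP of Efroni et al. (2022a). Polynomial guarantees for that model are available with nearly deterministic dynamics (Efroni et al., 2022a), with factored observations (Efroni et al., 2022b), or with a simulator that can be reset (Mhammedi et al., 2024). These results use that the state's transition law remains valid given the current observation. Hidden confounding destroys this property. Confounders drawn afresh at each step are studied in offline evaluation by Kallus and Zhou (2020).

Strong lower bounds are known for competing with a general policy class (Sekhari et al., 2021; Jia et al., 2023; Li, 2026) and for general latent dynamics (Amortila et al., 2024). Our lower bound holds although the learner is given a class containing an exact decoder of a small Markov state.

We borrow several ideas. The outer loop of the algorithm is exponential weighting with importance sampling (Auer et al., 2002). Its value functions are rounded expectiles (Newey and Powell, 1987), and one step of its analysis is a coverability argument in the spirit of Xie et al. (2023). An $\exp(\tilde O(\sqrt H))$ upper bound appears in a different, linear model in Liu et al. (2023). In the lower bound, the use of extra steps to erase the history is inspired by Jia et al. (2024). Hiding a disjunction from low-order moments goes back to Linial and Nisan (1990), and our witness is supported on squares as in Špalek (2008).

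### 1.2 Episodic Reinforcement Learning

An episode has steps $t=1,\dots,H$. At step $t$, the agent observes covariates $X_t$, selects an action $A_t$ from a finite set $\mathcal A$, and receives a reward $R_t$. A policy may be randomized and may use the whole history of the episode. The learner collects complete episodes and cannot reset the system to an intermediate state. We write $[n]=\{1,\dots,n\}$.

## 2 A Causal Framework for Multi-environment Reinforcement Learning

We separate a state $S_t$, whose mechanism is stable, from a nuisance process $W_t$, whose mechanism depends on the environment.

**Setting 1 (Multi-environment SCMs with state dynamics).** Let $\mathcal S$ be a finite set and $\mathcal E$ a collection of environments. Let $U_0,\dots,U_H,N_0,\dots,N_H$ be independent hidden variables whose laws do not depend on the environment. In environment $e$, set $S_1:=f_0(U_0)$, $W_0:=g_0^e(U_0,N_0)$ and, for $t\in[H]$,
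$$
\begin{cases}
W_t:=g_t^e(W_{t-1},U_t,N_t),\\
X_t:=h_t^e(S_t,W_t),\\
A_t\sim\pi(\cdot\mid X_{1:t},A_{1:t-1},R_{1:t-1}),\\
(R_t,S_{t+1}):=f_t(S_t,A_t,U_t).
\end{cases}
$$
All maps are measurable and unknown. Rewards are nonnegative, and from any time and state they sum to at most one.

The variable $U_t$ confounds the covariates with the reward and the next state. The process $W_t$ may have arbitrary dimension and memory, but the actions do not affect it.

**Assumption 1.** The learner is given a finite class $\Phi$ of candidate representations $\phi=(\phi_t)_{t\in[H]}$ with values in $\mathcal S$. Some $\phi^*\in\Phi$ satisfies $\phi_t^*(h_t^e(s,w))=s$ for all $e,t,s,w$.

If the candidates select subsets of coordinates, this is a sequential analogue of the existence of a $d$-invariant set in Saengkyongam et al. (2021).

**Example 1.** A drug is dosed daily, and $S_t$ is the patient's clinical status. The day's unrecorded diet $U_t$ affects the response. It also affects a recorded marker $W_t=\rho W_{t-1}+\gamma_eU_t+N_t$, where $\gamma_e$ differs between hospitals. The status and many such markers are recorded, and the learner does not know which covariates form the status.

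### 2.1 Distributionally Robust Policies

Let $V^e(\pi)$ be the expected total reward of $\pi$ in environment $e$.

**Definition 1 (Invariant policies).** A policy is *invariant* if $A_t$ is a function of $t$ and $\phi_t^*(X_t)$.

**Proposition 1.** *Assume Setting 1 and Assumption 1.*

1. *An invariant policy has the same value in all environments. Denote the largest such value by $V^{\rm inv}$.*
2. *If $\mathcal E$ contains an environment in which no $g_t^e$ depends on $U_t$, then $\sup_\pi\inf_{e\in\mathcal E}V^e(\pi)=V^{\rm inv}$.*

*Proof.* See Appendix A.

We therefore use $V^{\rm inv}$ as the benchmark.

## 3 The Cost of Matching the Best Invariant Policy

Our first result allows a new environment in every episode.

**Theorem 1 (Upper bound).** *Assume Setting 1 and Assumption 1, and let $\varepsilon,\beta\in(0,1/2]$. There is*
$$
n_0=\exp\Big(O\Big(\frac{\sqrt H}{\varepsilon}\log^4\frac{|\mathcal S||\mathcal A|H}{\varepsilon}\Big)\Big)\log\frac{|\Phi|}{\beta}
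$$
*such that the following holds for all $n\ge n_0$. Let the environment $e_i$ of episode $i$ be chosen arbitrarily on the basis of the past. Algorithm 2 computes a policy $\pi_i$ before episode $i$, and with probability at least $1-\beta$,*
$$
\frac1n\sum_{i=1}^nV^{e_i}(\pi_i)\ge V^{\rm inv}-\varepsilon .
$$

*Proof.* See Appendix B.4.

**Corollary 1.** *Let $\hat\pi$ follow one of $\pi_1,\dots,\pi_n$, chosen uniformly at random.*

1. *If the environments are drawn independently from a distribution $Q$, then $\mathbb E_{e\sim Q}V^e(\hat\pi)\ge V^{\rm inv}-\varepsilon$ with probability at least $1-\beta$.*
2. *Suppose the learner can choose among $L$ environments, and let $n\ge\max\{n_0,5\varepsilon^{-2}\log((L+1)/\beta)\}$. With $(L+1)n$ episodes it can ensure $\min_eV^e(\hat\pi)\ge V^{\rm inv}-2\varepsilon$ with probability at least $1-2\beta$.*

*Proof.* See Appendix B.5.

One might hope for a polynomial bound when the environments are heterogeneous enough to identify $\phi^*$. The next result rules this out.

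**Theorem 2 (Lower bound).** *There is a constant $C$ such that the following holds for all integers $b\ge2$ and $d\ge1$, with $H=2b^2$. There are a class $\Phi$ of $d$ candidates, each selecting two coordinates of $X_t$, and $d$ models satisfying Setting 1 and Assumption 1 with $\mathcal E=\{1,2\}$ and $|\mathcal S|,|\mathcal A|\le H^C$, such that:*

1. *In every model, $V^{\rm inv}\ge3/4$.*
2. *In every model and for every $\phi\ne\phi^*$, there is a policy based on $\phi$ under which the laws of $(\phi_t(X_t))_{t\in[H]}$ in the two environments are at total variation distance at least $3/8$.*
3. *Let a learner collect $n$ episodes, choosing policies and environments adaptively, and return any policy $\hat\pi$. In at least one of the models,*
$$
\mathbb E\,V^1(\hat\pi)\le(n+1)\Big(12\,b\,2^{-b}+\frac{H\log|\mathcal A|}{d}\Big).
$$

*Proof.* See Appendix C.

For $d\le2^b$, trying the candidates one at a time is thus optimal up to a polynomial in $H$. Taking $d=2^b$ with $b=\lfloor\sqrt{H/2}\rfloor$, and adding idle steps if needed, gives the minimax rate.

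**Corollary 2.** *Consider all models with two environments and $|\mathcal S|,|\mathcal A|,\log|\Phi|\le H^C$. Let $n^*(H)$ be the least number of episodes with which some learner ensures $\min_eV^e(\hat\pi)\ge V^{\rm inv}-1/4$ with probability at least $3/4$. Then*
$$
2^{\sqrt{H/2}-O(\log H)}\le n^*(H)\le2^{O(\sqrt H\log^4H)}.
$$

**Remark 1 (The role of the graph).** Removing or adding one type of edge changes the answer.

- Without the edges $W_{t-1}\to W_t$, average Bellman errors depend on the earlier actions only through the law of $S_t$. The Bellman rank is then at most $|\mathcal S|$, which is the polynomial regime of Jiang et al. (2017).
- With additional edges $A_{t-1}\to W_t$, one needs $\Omega(|\mathcal A|^H)$ episodes. Take a combination lock with one candidate for each action sequence, whose covariate shows whether the actions so far match that sequence. Only the final reward distinguishes the candidates.

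## 4 Learning to Match the Best Invariant Policy

Importance weights grow exponentially with the time for which one hypothesis is followed. We therefore let hypotheses take turns. A handover must depend on the current covariates, and so it is confounded with the next transition. We pay for this bias with slightly cautious value functions. The expected absolute increments of a bounded martingale sum to $O(\sqrt H)$, so we can afford handovers at a rate of order $\varepsilon/\sqrt H$.

### 4.1 Cautious Value Functions

Set
$$
\alpha=\frac{\varepsilon}{16\sqrt H},\qquad q=\lceil8H/\varepsilon\rceil,\qquad\kappa=1+\lceil\tfrac12\log_2H\rceil,\qquad\sigma_0=2^{1-\kappa}\le H^{-1/2}.
$$
A *hypothesis* $\theta$ consists of a candidate $\phi\in\Phi$ and, for each $(t,s)$, a triple
$$
(a,v,\sigma)\in\mathcal A\times\{0,\tfrac1q,\dots,1\}\times\{1,\tfrac12,\dots,\sigma_0\}.
$$
The entries are an action, a claimed value and a claimed risk. The triple at $(t,\phi_t(X_t))$ is the *signature* of $\theta$ at step $t$. We write it as $(a_\theta(X_t),v_\theta(X_t),\sigma_\theta(X_t))$ and put $v_\theta(X_{H+1})=0$. There are $G=|\mathcal A|(q+1)\kappa$ signatures, so the set $\Theta$ of hypotheses has size $|\Phi|G^{H|\mathcal S|}$.

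Let $D_t(\theta)$ be the value that $R_t+v_\theta(X_{t+1})-v_\theta(X_t)$ would take if $a_\theta(X_t)$ were played at step $t$. The structural model defines this quantity whichever action is actually played.

**Lemma 1.** *There is $\theta^*\in\Theta$ with candidate $\phi^*$ such that, for all $t$ and all values of $S_t$, with expectations over $U_t$,*
$$
\mathbb ED_t(\theta^*)\ge3\alpha\,\mathbb E|D_t(\theta^*)|,\qquad\mathbb E|D_t(\theta^*)|\le\sigma_{\theta^*}(X_t)\le2\,\mathbb E|D_t(\theta^*)|+\sigma_0 .
$$
*Moreover, $\mathbb E\,v_{\theta^*}(X_1)\ge V^{\rm inv}-3\alpha\sqrt H-\varepsilon/4$.*

*Proof.* See Appendix B.1.

### 4.2 The Relay Policy

Set
$$
\Lambda=\log\frac{12|\mathcal S|H}{\varepsilon},\quad\lambda=\frac1{11\kappa},\quad m=\Big\lceil\frac{\Lambda}{\alpha\lambda}\Big\rceil,\quad\ell=2m\kappa+1,\quad\delta=G^{-\ell}2^{-m}.
$$
Divide the steps into consecutive windows of length $\ell$, where the last may be shorter.

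**Algorithm 1 (Relay policy $\pi_p$ for a distribution $p$ on $\Theta$).** Draw a *leader* from $p$. At each step $t$:

1. Call $t$ *open* if it is not the first step of its window and no handover has occurred in this window.
2. If $t$ is open, let $C_t$ be the set of hypotheses whose signatures equal the leader's at all earlier steps of the window. If $p(C_t)<\delta$, resign. Otherwise, with probability $\alpha$, draw a *challenger* $\theta'\sim p(\cdot\mid C_t)$.
3. Observe $X_t$. The leader $\theta$ hands over to a challenger $\theta'$ if
$$
v_{\theta'}(X_t)\ge v_\theta(X_t)\quad\text{and}\quad\sigma_{\theta'}(X_t)\le\sigma_\theta(X_{t-1}).\tag{1}
$$
This counts as a handover even if $\theta'=\theta$.
4. Play the current leader's action. If $t<H$ ends a window without a handover, resign.

After resigning, the policy plays a fixed action until the episode ends.

**Lemma 2.** *For every $p$ and every environment, $\pi_p$ resigns with probability at most $\varepsilon/4$.*

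*Proof.* See Appendix B.2.

### 4.3 Algorithm for Invariant Policy Learning

We divide the return of $\pi_p$ among the hypotheses that it draws. The *incumbent* at step $t$ is the leader just before $X_t$ is observed. The initial leader receives the credit $v_\theta(X_1)$. At every step before resignation, the incumbent $\theta$ and any challenger $\theta'$ receive, respectively,
$$
\begin{aligned}
I_t&=D_t(\theta)-\alpha|D_t(\theta)|-\alpha(\sigma_\theta(X_t)-\sigma_0),\\
I_t'&=\sigma_\theta(X_{t-1})-|D_t(\theta')|\,\mathbb 1\{\sigma_{\theta'}(X_t)\le\sigma_\theta(X_{t-1})\}.
\end{aligned}
$$
Let $\Gamma_t(\theta)$ be the total credit that a draw of $\theta$ at step $t$ would receive, where $t=1$ stands for the initial draw. Put $w_1(\theta)=1$. For $t\ge2$, put $w_t(\theta)=\alpha\mathbb 1\{\theta\in C_t\}/p(C_t)$ if $t$ is open and the policy has not resigned, and $w_t(\theta)=0$ otherwise. Define
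$$
\Psi_p^e(\theta)=\sum_{t=1}^H\mathbb E^e[w_t(\theta)\Gamma_t(\theta)].
$$

**Lemma 3.** *For every $p$ and $e$,*
$$
V^e(\pi_p)\ge\sum_\theta p(\theta)\Psi_p^e(\theta)-\alpha\sqrt H-\varepsilon/4,\qquad\Psi_p^e(\theta^*)\ge\mathbb E\,v_{\theta^*}(X_1).
$$

*Proof.* See Appendix B.3.

A draw collects credit for at most $2\ell$ steps. One episode therefore estimates $\Psi_p^e(\theta)$ for all $\theta$, with estimates bounded by $B=5H^2|\mathcal A|^{2\ell}/\delta$.

**Algorithm 2.** Let $p_1$ be uniform on $\Theta$. For $i=1,\dots,n$:

1. Set $\pi_i=\pi_{p_i}$ and draw $t$ uniformly from $[H]$.
2. Run $\pi_i$ for $t-1$ steps and then play uniformly random actions.
3. For each $\theta$, compute $\Gamma_t(\theta)$ from the observed episode as if $\theta$ had been drawn at step $t$, simulating later challenges. Set
$$
\hat\Psi_i(\theta)=H\,w_t(\theta)\,\Gamma_t(\theta)\prod_{u=t}^{\min\{H,\,t+2\ell-1\}}|\mathcal A|\,\mathbb 1\{A_u=a_\theta(X_u)\}.
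$$
4. Set $p_{i+1}(\theta)\propto p_i(\theta)\exp(\eta\hat\Psi_i(\theta))$, where $\eta=B^{-1}\sqrt{2\log|\Theta|/n}$.

## 5 Why Invariance Tests Cannot Do Better

In the hard instances, each candidate claims to know a track through $b$ rounds and recommends the actions that stay on it. At the end of each round, the true track is lost with a small probability $\gamma$. A wrong candidate loses its track with probability at least $1/2$, so following it refutes it quickly.

To test many candidates at once, a learner must instead use the occasions on which it enters their tracks by chance. We give each wrong candidate a hidden number $K$ of tracks. Chance entries are biased toward large $K$, and the likelihood of a history with a chance entry is a polynomial in $K$ that vanishes at zero. We choose the law of $K$ so that, given any such history, the loss probability is exactly $\gamma$. Only a history that stays on the tracks for all $b$ steps reveals the difference.

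The hidden number $K$ would normally show that a wrong candidate is not a Markov state. The confounder conceals this. The covariates mark some actions as leading to the tracks, and the unmarked actions compensate, so that each fixed action has a transition law independent of $K$. With $b$ rounds of $2b$ steps, a typical candidate behaves differently from the true state with probability only $O(b2^{-b})$.

## 6 Conclusion

With state dynamics and hidden confounding, matching the best invariant policy takes $\exp(\tilde\Theta(\sqrt H))$ episodes. The bandit guarantee has no polynomial extension to Setting 1, even when heterogeneous environments identify the invariant representation with a constant margin.

Our bounds match only for constant accuracy and up to logarithmic factors in the exponent. The algorithm enumerates hypotheses and is not computationally efficient. Its output need not itself be invariant, so its guarantee covers the environments in Theorem 1 and Corollary 1, not arbitrary further ones. Finally, the lower bound uses confounding in an essential way and does not apply to exogenous block MDPs.

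## Appendix A: Proof of Proposition 1

Under an invariant policy, the states, actions and rewards are functions of $U_0,\dots,U_H$ that do not involve $e$. This proves the first statement.

In the environment of the second statement, $W_0,\dots,W_H$ are independent of $U_0,\dots,U_H$. Given $W_0,\dots,W_H$, any policy is a history-dependent policy in the MDP defined by the maps $f_t$. Its value is at most that of an optimal deterministic Markov policy, which is $V^{\rm inv}$. The first statement gives the reverse inequality. $\square$

## Appendix B: Proof of the Upper Bound

We use the following consequence of Setting 1.

**(F)** The variable $U_t$ is independent of $S_t$, of the history before $X_t$ and of the agent's internal randomness, taken jointly.

### B.1 Proof of Lemma 1

Use $\phi^*$ and the actions of an optimal invariant policy. We define $v_t$ backward from $v_{H+1}=0$. Given $S_t=s$, let $Y=R_t+v_{t+1}(S_{t+1})$ and
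$$
\psi(v)=\mathbb E[Y-v]-3\alpha\,\mathbb E|Y-v| .
$$
Since $Y\ge0$ and $3\alpha\le1$, we have $\psi(0)\ge0$. Let $v_t(s)$ be the largest grid point with $\psi\ge0$. This gives the first inequality.

By induction, $v_t$ is at most the policy's true value function. Hence $Y\le1$, and $D_t=D_t(\theta^*)$ satisfies $|D_t|\le1$. Take $\sigma$ to be the smallest risk level that is at least $\mathbb E|D_t|$. This gives the two bounds on $\sigma$.

The function $\psi$ is 2-Lipschitz and $\psi(1)\le0$. Maximality therefore gives $\mathbb ED_t\le3\alpha\,\mathbb E|D_t|+2/q$.

Under the optimal invariant policy, $M_t=\sum_{u<t}R_u+v_t(S_t)$ is a submartingale in $[0,1]$ with increments $D_t$. Thus $\sum_t\mathbb ED_t^2\le\mathbb EM_{H+1}^2\le1$, and so $\sum_t\mathbb E|D_t|\le\sqrt H$. It follows that
$$
V^{\rm inv}-\mathbb E\,v_1(S_1)=\sum_t\mathbb ED_t\le3\alpha\sqrt H+2H/q\le3\alpha\sqrt H+\varepsilon/4.\qquad\square
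$$

### B.2 Proof of Lemma 2

Condition on all $U_t$ and $N_t$. The transitions are then deterministic, and $X_t$ is a function of $t$ and $S_t$.

Fix a window and a state $s$ at its start. The *solo run* of $\theta$ plays the actions of $\theta$ from $s$ throughout the window. Until the first handover or resignation, the relay policy follows the solo run of its leader. Signatures include the action, so two hypotheses with equal signatures before $t$ have the same solo run up to and including $X_t$. The sets $C_t=C_t(s,\theta)$ are therefore the cells of successively finer partitions of $\Theta$, each with at most $G^\ell$ cells.

**Step 1: the leader's law stays spread out.** Let $\mu_j(\theta,s)$ be the probability of starting window $j$ with leader $\theta$ in state $s$, without having resigned. We claim that
$$
\mu_j(\theta,s)\le(|\mathcal S|H)^{j-1}p(\theta).\tag{2}
$$
This holds for $j=1$. The leader at the start of window $j+1$ was a challenger in window $j$. For each $s$ and $t$, the partition property gives
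$$
\sum_\theta p(\theta)\,p(\theta'\mid C_t(s,\theta))=p(\theta').
$$
Summing over the starting states and the at most $H$ steps of the window proves (2) by induction.

**Step 2: few leaders are hard to replace.** Fix a window and $s$, and let $\theta\sim p$. The probability that some $C_t$ has mass below $\delta$ is at most $G^\ell\delta=2^{-m}$.

Now suppose the window has full length. For a step $t$ other than the first, let $r_t(\theta)$ be the probability that $\theta'\sim p(\cdot\mid C_t)$ satisfies (1) along the solo run of $\theta$. Call $t$ *calm* if $\sigma_\theta(X_t)\le\sigma_\theta(X_{t-1})$. There are only $\kappa$ risk levels, so any $\kappa$ consecutive steps include a calm one. Hence at least $2m$ steps are calm.

Let $E_t$ be the set of $\theta$ for which $t$ is calm and $r_t(\theta)\le\lambda$. Within a cell $C_t$, both $X_t$ and the previous risk level are constant. If $E_t\cap C_t$ is nonempty, take its element $\theta_0$ with the smallest $v_{\theta_0}(X_t)$. Every element of $E_t\cap C_t$ satisfies (1) against $\theta_0$. Therefore
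$$
p(E_t\mid C_t)\le r_t(\theta_0)\le\lambda .
$$
Membership in $E_t$ is determined by the cell at any later step. So the probability that $\theta$ lies in at least $m$ of the sets $E_t$ is at most
$$
\binom{2m\kappa}{m}\lambda^m\le(2\,\mathrm e\,\kappa\lambda)^m\le2^{-m}.
$$

Outside a set of leaders of $p$-mass $2^{1-m}$, all cells thus have mass at least $\delta$, and at least $m$ steps have $r_t>\lambda$. For such a leader, the window ends without a handover with probability at most $(1-\alpha\lambda)^m\le\exp(-\Lambda)$.

**Step 3: summing over windows.** There are $k=\lceil H/\ell\rceil\le\sqrt H$ windows. By (2) and Step 2, the probability of resigning is at most
$$
k(|\mathcal S|H)^k2^{1-m}+k\exp(-\Lambda).
$$
We have $k(|\mathcal S|H)^k\le\exp(2\sqrt H\Lambda)$ and $m\ge176\sqrt H\Lambda$. The first term is therefore at most $\varepsilon/6$, and the second is at most $\varepsilon/12$. $\square$

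### B.3 Proof of Lemma 3

Let $\tau$ be the first step played after resignation, with $\tau=H+1$ if the policy does not resign. Let $\theta_t$ be the leader whose action is played at step $t<\tau$, and put $\theta_0=\theta_1$. The incumbent at step $t$ is then $\theta_{t-1}$.

By (1), a handover never lowers the claimed value. Telescoping, with nonnegative rewards and claimed values in $[0,1]$, gives
$$
V^e(\pi_p)\ge\mathbb E\Big[v_{\theta_1}(X_1)+\sum_{t<\tau}D_t(\theta_t)\Big]-\mathbb P(\tau\le H).\tag{3}
$$
Let $\chi_t$ indicate that a challenger $\theta_t'$ is drawn at step $t$. Again by (1),
$$
D_t(\theta_t)\ge D_t(\theta_{t-1})-\chi_t|D_t(\theta_{t-1})|+\chi_tI_t'-\chi_t\sigma_{\theta_{t-1}}(X_{t-1}).\tag{4}
$$
The coin deciding on a challenge has bias $\alpha$ and is independent of the past and of $D_t(\theta_{t-1})$. If step $t$ is open, there was no handover at step $t-1$, so $\theta_{t-1}$ was also the incumbent at that step. Hence
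$$
\mathbb E\sum_{t<\tau}\chi_t\big(|D_t(\theta_{t-1})|+\sigma_{\theta_{t-1}}(X_{t-1})\big)\le\alpha\,\mathbb E\sum_{t<\tau}\big(|D_t(\theta_{t-1})|+\sigma_{\theta_{t-1}}(X_t)\big).
$$
Summing (4) now yields
$$
\mathbb E\sum_{t<\tau}D_t(\theta_t)\ge\mathbb E\sum_{t<\tau}(I_t+\chi_tI_t')-\alpha H\sigma_0 .
$$
Given the past, $\theta$ is drawn at step $t$ with probability $p(\theta)w_t(\theta)$. The expected total credit is therefore $\sum_\theta p(\theta)\Psi_p^e(\theta)$. The first claim follows from (3), Lemma 2 and $H\sigma_0\le\sqrt H$.

For the second claim, consider a draw of $\theta^*$ at step $t$. The increment $D_u(\theta^*)$ is a function of $(S_u,U_u)$, and $\sigma_{\theta^*}(X_u)$ is a function of $S_u$.

The weight $w_t(\theta^*)$ and the threshold in $I_t'$ are determined before $X_t$. By (F) and the bound $\mathbb E|D_t|\le\sigma$ of Lemma 1, we get $\mathbb E[w_t(\theta^*)I_t']\ge0$.

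Similarly, whether this draw is the incumbent at a step $u<\tau$ is determined before $X_u$. By (F) and Lemma 1, the conditional mean of its credit $I_u$, given that past and $S_u$, is at least $\mathbb ED_u-3\alpha\,\mathbb E|D_u|\ge0$. The only remaining credit is the initial one. $\square$

### B.4 Proof of Theorem 1

A hypothesis drawn at step $t$ is rejected, replaced or ended by resignation no later than the end of the next window. Consider playing its actions from step $t$ onward regardless of rejection or replacement. This run agrees with the relay run up to and including the observation at which the hypothesis is rejected or replaced. It also realizes every increment $D_u(\theta)$ that enters $\Gamma_t(\theta)$.

The product in Algorithm 2 is the importance weight of this run. So $\hat\Psi_i(\theta)$ has conditional mean $\Psi_{p_i}^{e_i}(\theta)$ given the past. Since $|I_t|\le3$ and $|I_t'|\le2$, we have $|\Gamma_t|\le5H$ and $|\hat\Psi_i|\le B$.

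For arbitrary gains in $[-B,B]$, exponential weighting with the stated $\eta$ has regret at most $B\sqrt{2n\log|\Theta|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Combining this with the Azuma–Hoeffding inequality shows that, with probability at least $1-\beta$,
$$
\frac1n\sum_{i=1}^n\Big(\Psi_{p_i}^{e_i}(\theta^*)-\sum_\theta p_i(\theta)\Psi_{p_i}^{e_i}(\theta)\Big)\le3B\sqrt{\frac{2\log(|\Theta|/\beta)}{n}}.
$$
The right-hand side is at most $\varepsilon/4$ for $n\ge n_0:=288B^2\varepsilon^{-2}\log(|\Theta|/\beta)$. By Lemmas 1 and 3, the average value is then at least $V^{\rm inv}-4\alpha\sqrt H-3\varepsilon/4=V^{\rm inv}-\varepsilon$.

Finally, $\ell=O(\varepsilon^{-1}\sqrt H\kappa^2\Lambda)$ and $\log B=O(\ell\log G)$, which gives the stated form of $n_0$. $\square$

### B.5 Proof of Corollary 1

A mixture of environments is again an environment: draw the index as part of $N_0$ and store it in $W_t$. This proves the first statement.

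For the second, run $\pi_i$ once in each of the $L$ environments after each iteration. Let $e_i$ be the mixture given by exponential weighting over the environments, with the earlier returns as losses. The regret bound above and the Azuma–Hoeffding inequality give, with probability at least $1-\beta$,
$$
\min_eV^e(\hat\pi)\ge\frac1n\sum_iV^{e_i}(\pi_i)-3\sqrt{\frac{\log((L+1)/\beta)}{2n}}.
$$
The last term is at most $\varepsilon$, and Theorem 1 completes the proof. $\square$

## Appendix C: Proof of the Lower Bound

We first define a reference process that is symmetric in the $d$ candidates and pays no reward. We then construct, for each $i\in[d]$, a model in which candidate $i$ is correct and which agrees with the reference process until a rare event occurs.

### C.1 A Parity Lemma

Set $\gamma=1/(4b)$, $\nu=322b^4$ and $M=8b\nu$. For $z\in\{-2b,\dots,2b\}$, let $K(z)=1+80b^2z^2$. Let $Z$ have the law
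$$
\mathbb P(Z=z)\propto\binom{4b}{2b+z}\frac1{K(z)}\cdot\begin{cases}\gamma,&z\text{ even},\\1-\gamma,&z\text{ odd}.\end{cases}
$$

**Lemma 4.** *We have $\mathbb P(Z\text{ odd})\le1/4$. For every polynomial $Q$ of degree at most $2b$ with $Q(0)=0$,*
$$
\mathbb E[Q(K(Z))\mathbb 1\{Z\text{ even}\}]=\gamma\,\mathbb E[Q(K(Z))].
$$

*Proof.* The unnormalized weight of the odd values is at most $2^{4b}/(80b^2)$. That of zero is at least $\gamma2^{4b}/(4b+1)\ge2^{4b}/(20b^2)$. This proves the first claim.

The ratio $Q(K(z))/K(z)$ is a polynomial in $z$ of degree less than $4b$, so its finite difference of order $4b$ vanishes. Its binomially weighted sums over even and over odd $z$ are therefore equal. This proves the second claim. $\square$

### C.2 The Reference Process

There are $b$ rounds. Each consists of $b$ *mixing steps* followed by $b$ *ladder steps*. Actions are pairs $(z,y)\in[M]\times\{0,1\}$.

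At each step, a fresh uniform *signpost* $c$ is displayed. In a mixing step, $c\in\{0,1\}^M$, and the action *complies* if $y=c(z)$. In a ladder step, $c$ is a single bit, $z$ is ignored, and the action complies if $y=c$.

**Positions.** The actions move the agent through the following positions. The first round begins at $\mathsf{start}$, and $\mathsf{sink}$ is absorbing.

- A mixing step leads to $(z,\mathsf{main})$ if the action complies, and to $(z,\mathsf{side})$ otherwise.
- The first ladder step leads from position $P$ to $(P,\mathsf{up})$ if the action complies, and to $(P,\mathsf{down})$ otherwise.
- Later ladder steps leave the position unchanged, except that failing to comply at $(P,\mathsf{up})$ leads to $\mathsf{sink}$.
- After the last ladder step, up positions become $\mathsf{start}$ and down positions become $\mathsf{sink}$.

**Tables.** In every episode, each candidate has an independent random table that labels each pair of time and position as $\mathsf{on}$, $\mathsf{off}$ or $\mathsf{dead}$. The candidate is *present* in the first round. Its label is $\mathsf{dead}$ at the sink and throughout any round in which it is absent. In a round in which it is present, its table is built as follows.

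1. Draw $Z$ and set the count $k=K(Z)$. The position $\mathsf{start}$ is $\mathsf{on}$ and lies on track 1.
2. In each mixing step, draw a uniform permutation $\rho$ of $[M]$ and a *spawn* indicator $\xi\sim\mathrm{Bernoulli}(2(\nu-k)/M)$. A position on track $r$ has *destination* $\rho(r)$. At the next time, $(\rho(r),\mathsf{main})$ lies on track $r$ for each $r\le k$. If $\xi=1$, all positions $(\rho(r),\mathsf{side})$ with $r>M/2$ lie on track $k+1$, and $k$ increases by one. Positions on a track are $\mathsf{on}$, and the other main and side positions are $\mathsf{off}$. Note that always $k\le\nu\le M/2$.
3. The *fate* of the round is $F=\mathbb 1\{Z\text{ odd}\}$ if no spawn occurred. Otherwise it is a fresh $\mathrm{Bernoulli}(1-\gamma)$ variable. In the first round of environment 2, the fresh variable is always used. This is the only difference between the environments.
4. The position $(P,\mathsf{up})$ has the label of $P$ if $F=1$, and is $\mathsf{dead}$ otherwise. The position $(P,\mathsf{down})$ starts as $\mathsf{off}$ if $P$ was $\mathsf{off}$ and $F=0$, and as $\mathsf{dead}$ otherwise. At each later ladder step, an $\mathsf{off}$ label at a down position becomes $\mathsf{dead}$ according to a fresh fair coin.
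5. The candidate is present in the next round if and only if $F=1$.

Except in the first round of environment 2, Lemma 4 gives
$$
\mathbb P(F=1)\le\tfrac14+2b\nu/M=\tfrac12.\tag{5}
$$

**Observations.** We set $X_t=(X_t^0,X_t^1,\dots,X_t^d,c_t)$. For $j\in[d]$, the coordinate $X_t^j$ is the label of candidate $j$ at the current position. If that label is $\mathsf{on}$, the coordinate also contains a *key*. In a mixing step, the key is the complying action with the position's destination. In a ladder step, it is the signpost bit.

The coordinate $X_t^0$ is fresh and uniform on $\mathbb Z_J^8$, where $J=H^2+6M$. All rewards are zero. The candidates are $\phi^j(x)=(x^0,x^j)$.

### C.3 The Model in Which Candidate $i$ Is Correct

The state consists of a label, a key if the label is $\mathsf{on}$, and a register in $\mathbb Z_J^8$. The initial label is $\mathsf{on}$. The key for step $t$ is uniform and is drawn as part of $U_{t-1}$. The only reward is $R_H$, which is one if the label after step $H$ is $\mathsf{on}$.

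The variable $W_t$ stores $U_0,\dots,U_t$, the tables of all candidates $j\ne i$, and the auxiliary variables introduced below. These include, for every round, variables $Z$, $k$, $\xi$ and $F$ for candidate $i$, which follow the rules of Section C.2.

**Mixing steps.** For a given count $k$, let $\xi$ be as above and let $L_{\sf off}$ be independent and uniform on $[M]$. Let $L_{\sf on}=L_{\sf off}$ if $L_{\sf off}\ne1$, and draw $L_{\sf on}$ uniformly from $\{2,\dots,M\}$ otherwise. For $l\in\{\mathsf{on},\mathsf{off}\}$, put
$$
O_l=\mathbb 1\{L_l\le k\}+\xi\,\mathbb 1\{L_l>M/2\}.
$$
Then $O_{\sf on}\le O_{\sf off}$, and
$$
\mathbb P(O_{\sf off}=1)=\frac\nu M,\qquad\mathbb P(O_{\sf on}=1)=\frac{\nu-1}{M-1}.
$$
The joint law of $(O_{\sf on},O_{\sf off})$ thus does not depend on $k$. We make this pair part of $U_t$, and let $W_t$ draw $(L_{\sf on},L_{\sf off},\xi)$ from its conditional law given the pair and $k$. The variable $U_t$ also contains independent fair bits $\zeta(z)$, $z\in[M]$.

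From a label $l\ne\mathsf{dead}$, the action $(z,y)$ has the following effect.

- If $l=\mathsf{on}$ and $z$ is the key's destination, the next label is $\mathsf{on}$ if $y$ is the key's bit, and $\mathsf{off}$ otherwise. The signpost $c(z)$ is the key's bit.
- In all other cases, the next label is $\mathsf{on}$ if $O_l=1$ and $y=\zeta(z)$, and $\mathsf{off}$ otherwise. The signpost is $c(z)=\zeta(z)\oplus\mathbb 1\{L_l>k\}$.

The label $\mathsf{dead}$ is absorbing, and its signpost is $\zeta$.

**Ladder steps.** The *reference bit* is the key if the label is $\mathsf{on}$, and a fair bit from $U_t$ otherwise. A *slip* occurs if $y$ differs from the reference bit, and it makes the label $\mathsf{dead}$. Without a slip, the label is unchanged, with two exceptions. At the first ladder step, $\mathsf{on}$ becomes $\mathsf{dead}$ with probability $\gamma$, by a coin in $U_t$. At the last ladder step, $\mathsf{off}$ becomes $\mathsf{on}$.

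Call a first ladder step *flipped* if the label is $\mathsf{off}$ and $F=0$. At a flipped step, the signpost is the complement of the reference bit. At a down position, it is an independent fair bit from $N_t$. Otherwise it equals the reference bit.

All these transitions depend only on $(S_t,A_t,U_t)$ and are the same in both environments.

**The register.** To display the other candidates' labels, the observation map must recover the position from $(S_t,W_t)$. We keep eight numbers for this purpose:

- the pair of label and action at the latest mixing step;
- the pair of label and action at the latest first ladder step;
- for the current round, the number of slips, the sum of their times, and the number of slips from the label $\mathsf{off}$;
- the same three totals for all earlier rounds together.

They form a vector $Y_t\in\mathbb Z_J^8$ with $Y_1=0$ and $Y_{t+1}=T_tY_t+\iota_t$. Here $T_t$ is a fixed matrix, and $\iota_t$ is a function of the label, the key, $A_t$ and $U_t$.

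The register stores a masked version, $\tilde Y_1=\Pi_0$ and $\tilde Y_{t+1}=T_t\tilde Y_t+\iota_t+\Pi_t$, where $\Pi_t$ is a uniform vector in $U_t$. Each register value is thus fresh and uniform. Since $\tilde Y_t-Y_t$ depends only on the masks, $(S_t,W_t)$ determines $Y_t$.

Suppose that the label has never been $\mathsf{off}$ at a down position in a last ladder step. Then the current round began at $\mathsf{start}$ if and only if the earlier rounds had no slip, or had exactly one slip, which was at a flipped step. Indeed, if all earlier ladder actions complied, the slips are exactly the flipped steps, and the first of these makes the label $\mathsf{dead}$ forever. Conversely, in either of the two cases, a first failure to comply would be at a flipped step without a slip, and no slip would follow in that round. This would keep the label $\mathsf{off}$ at a down position until the last ladder step.

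The stored totals and the fates in $W_t$ decide this condition. Within a round, the two stored pairs and $W_t$ determine the latest mixing position and whether the first ladder action complied. The slip count then determines whether an up position has been left.

So $(S_t,W_t)$ determines the position under the supposition. The observation map displays the register as $X^0$, the true label and key as $X^i$, the other tables at the computed position, and the signpost. If the supposition fails, the computed position is irrelevant below. The model satisfies Setting 1, and Assumption 1 holds with $\phi^*=\phi^i$. Its state and action sets have size $b^{O(1)}$.

### C.4 Comparison with the Reference Process

Say that a candidate is *exposed* at step $t$ in any of the following cases:

- (a) $t$ is a first ladder step, and the candidate's label has been $\mathsf{on}$ throughout the round;
- (b) $t$ is a last ladder step, the position is down, and its label is $\mathsf{off}$;
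- (c) $t=H$, and its label is not $\mathsf{dead}$.

**Lemma 5.** *Fix a policy and an environment. The observed episode, stopped at the observation at which $i$ is first exposed, has the same law in model $i$ and in the reference process. If $i$ is never exposed, the reward in model $i$ is zero.*

*Proof.* The statement on the reward follows from (c). By (b), model $i$ computes the position correctly until exposure. The register and the other candidates' tables can be treated as independent randomness of the policy. It remains to compare the signposts and the label and key of $i$. For the label $\mathsf{dead}$, both processes show uniform signposts and keep the label.

*Mixing steps.* Condition on the observed past and on the round's hidden $Z$ and earlier spawns. In both processes, the signpost is uniform, and the key, if there is one, is a uniform complying action. An action with the key's destination leads to $\mathsf{on}$ exactly when it complies.

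Consider any other action $(z,y)$ from label $l$. In the reference process, $(\rho^{-1}(z),\xi)$ is independent of the signpost. Up to renumbering the current track as track 1, it has the law of $(L_l,\xi)$. The next label is $\mathsf{on}$ exactly in the following two cases:

- the action complies and $L_l\le k$;
- the action does not comply, $L_l>M/2$ and $\xi=1$.

The rules of model $i$ give the same two cases, and the uniform bits $\zeta$ make its signpost independent of $(L_l,\xi)$. So the observations, $Z$ and the spawns have the same joint law in both processes, and the same then holds with $F$ included.

*First ladder step from $\mathsf{off}$.* In both processes, the signpost is uniform and independent of $F$. The label stays $\mathsf{off}$ if the action complies and $F=1$, or if it does not comply and $F=0$. Otherwise it becomes $\mathsf{dead}$.

*First ladder step from $\mathsf{on}$.* Failing to comply gives $\mathsf{dead}$ in both processes. Complying gives $\mathsf{dead}$ with probability $\gamma$ in model $i$, and exactly when $F=0$ in the reference process. We must show that $F=0$ has conditional probability $\gamma$ given the observed history. This is clear whenever the fate is drawn afresh.

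Otherwise, consider the probability of the round's observed history together with the event of no spawn, as a function of $K=K(Z)$. Up to factors not involving $K$, each mixing step contributes $1-2(\nu-K)/M$ times one of
$$
0,\quad1,\quad\frac KM,\quad1-\frac KM,\quad\frac{K-1}{M-1},\quad\frac{M-K}{M-1}.
$$
The product is a polynomial of degree at most $2b$. As (a) does not apply, the history contains a transition from $\mathsf{off}$ to $\mathsf{on}$, which contributes $K/M$ or $0$. The polynomial therefore vanishes at $K=0$, and Lemma 4 gives the conditional probability $\gamma$. Model $i$ makes no further use of its own $F$ in this case.

*Later ladder steps.* At an up position, both processes preserve the label exactly when the action complies, and a surviving label becomes $\mathsf{on}$ at the end of the round. At a down position, the reference bit of model $i$ is not displayed. An $\mathsf{off}$ label therefore survives with probability $1/2$, as in the reference process. The only discrepancy is at the last ladder step, where (b) applies. $\square$

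### C.5 Proof of Theorem 2

*Statement 1.* Always playing the true key is an invariant policy. Its value is $(1-\gamma)^b\ge3/4$.

*Statement 2.* In model $i$, play the keys of a candidate $j\ne i$ during the first round. Its label after the first ladder step is $\mathsf{on}$ exactly when its fate is one. This has probability at most $1/2$ in environment 1, by (5), and probability $1-\gamma\ge7/8$ in environment 2.

*Statement 3.* In the reference process, fix an environment and a sequence of positions. The events that the candidates are exposed along this sequence are independent, because their tables are.

At each mixing step, the next position is $\mathsf{on}$ with conditional probability at most $\nu/M\le1/2$. So case (a) has probability at most $b2^{-b}$. Case (b) requires surviving $b-2$ fair coins in some round and has probability at most $b2^{2-b}$. Outside (b), case (c) requires all $b$ fates to equal one, which by (5) has probability at most $2^{1-b}$. The total is at most $p_0=6b2^{-b}$.

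There are at most $|\mathcal A|^H$ sequences of positions. Let $E_x$ be the number of candidates exposed along the sequence $x$. By Jensen's inequality and independence,
$$
\mathbb E\max_xE_x\le\log\sum_x\mathbb E\exp(E_x)\le H\log|\mathcal A|+2dp_0 .
$$
This bounds the expected number of candidates exposed in one episode, under any policy.

Now run the learner for $n$ episodes, and then run $\hat\pi$ once in environment 1. In the reference process, some candidate $i$ is exposed during these $n+1$ episodes with probability at most
$$
(n+1)\Big(2p_0+\frac{H\log|\mathcal A|}{d}\Big).
$$
By Lemma 5, applied episode by episode, this probability is the same in model $i$. In that model, the last episode has reward zero unless $i$ is exposed. This proves the bound on $\mathbb E\,V^1(\hat\pi)$. $\square$
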